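# Static Condensation and Communication Bounds for Domain Decomposition Schemes for Solving M-Matrix Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast a domain decomposition scheme can solve a linear complementarity problem with an M-matrix, when local computation is free and each processor broadcasts $b$ bits per round. For linear equations, one exchange of Schur complements suffices. We show that the nonlinear counterpart of the Schur complement also has a short description. On a box of data at $k$ interface nodes, each of its components is determined to relative accuracy $\varepsilon$ by $k\varepsilon^{-2}$ bits up to logarithmic factors, whatever the number of interior unknowns. For small $\varepsilon$ and $k\ge4\log_2(1/\varepsilon)$, this is optimal up to such factors. Hence, if the Schwarz iteration contracts by a factor $\gamma$ in a weighted max-norm, some scheme reduces the error bound by a factor $O(k\log^2(2b)/((1-\gamma)\sqrt b))$ per round. This scheme is not claimed to be computationally efficient. Conversely, for all $r$ and $b$ we construct a symmetric M-matrix with two subdomains, $\gamma=3/4$ and $k=O(r\log(2rb))$, for which every $r$-round scheme has worst-case error at least $(c\,r^{-3/2}b^{-1/2}\log^{-5}(2rb))^r$. For fixed $r$ and interfaces of this size, the best possible error is therefore $b^{-r/2+o(1)}$.

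*Keywords:* linear complementarity problem, Schwarz iteration, nonlinear Schur complement, weighted max-norm, metric entropy, communication complexity

## 1. Introduction

Given $A\in R^{n\times n}$ and $\phi,F\in R^n$, the linear complementarity problem (LCP) asks for an $x\in R^n$ with

$$x\ge\phi,\quad Ax-F\ge0,\quad (x-\phi)^T(Ax-F)=0. \tag{1.1}$$

Dropping the constraint gives the linear equation

$$Ax=F. \tag{1.2}$$

Throughout, $A$ is an M-matrix, that is, its off-diagonal entries are nonpositive and $A^{-1}\ge0$. It need not be symmetric. Obstacle problems and optimal stopping problems lead to LCPs of this kind.

Zeng, Li and Fukushima [20] proved that the error of the additive Schwarz iteration for (1.1) is dominated, component by component, by the iteration matrix for (1.2). They deduced geometric convergence in a weighted max-norm, and concluded that convergence results for (1.2) carry over to the LCP. Geometric rates for symmetric problems were later obtained by energy methods [2, 17].

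For (1.2), however, much more than geometric convergence is possible. Each processor can eliminate its interior unknowns and send a Schur complement, after which the problem is solved at once. Schwarz methods with optimal transmission conditions terminate in two iterations for the same reason [10]. Faster schemes for nonlinear problems have been sought through nonlinear preconditioning and substructuring [5, 8] and, for the LCP, through extrapolation [11]. Active set methods terminate finitely, but their iteration counts grow with the problem size [16]. This leaves two questions. Can the interior of an LCP be condensed into a short message? And how much faster than the Schwarz iteration can any scheme be?

This paper answers both questions. Let $k$ be the number of interface nodes, and let $\gamma<1$ be the max-norm contraction factor of the Schwarz iteration on the interface. Suppose that the processors may compute without limit, but broadcast only $b$ bits each per round. Errors are measured relative to a known bound on the initial error. We prove the following.

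1. On a box of interface data, the response of a local LCP at one node can be described to relative accuracy $\varepsilon$ by $O(k\varepsilon^{-2}\log^4(2k/\varepsilon))$ bits (Theorem 4.1). The bound depends neither on the size of the subdomain nor on the entries of $A$, $F$, $\phi$. It is sharp up to logarithms when $\varepsilon$ is small and $k\ge4\log_2(1/\varepsilon)$ (Theorem 5.1).

2. Some scheme has error at most
$$\left(\frac{Ck\log^2(2b)}{(1-\gamma)\sqrt b}\right)^r$$
after $r$ rounds, for any number of subdomains (Theorem 4.2).

3. For all $r$ and $b$, there is a symmetric M-matrix with two subdomains, $\gamma=3/4$ and $k=O(r\log(2rb))$, for which every scheme has worst-case error at least
$$\left(\frac{c}{r^{3/2}\log^5(2rb)\sqrt b}\right)^r$$
after $r$ rounds (Theorem 5.2). This holds even for randomized schemes that know the whole matrix.

Thus messages of $b$ bits buy about $\frac12\log_2b$ correct binary digits per round for the LCP, against about $b/k^2$ in a single round for (1.2). When the message length is polynomial in $k$ and $2^{-k}\le\varepsilon\le1/k$, no scheme improves on the worst-case round count of the Schwarz iteration by more than a factor of order $\log k$ (Corollary 5.1).

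The first result does not follow from convexity of the response, since convex Lipschitz functions of $k$ variables require order $\varepsilon^{-k/2}$ bits for fixed $k$ [4]. The key step is to rewrite the LCP, uniformly in the interface data, as repeated averaging and truncation with *one common threshold*. Such a recursion has almost the same Rademacher complexity as a linear map.

The closest earlier condensation result known to us is that of Chen, Peng and Wang [6], who eliminate vertices of degree one in symmetric problems and compress the resulting functions of one variable. The communication complexity of convex optimization goes back to Tsitsiklis and Luo [19]. The closest lower bound is due to Assadi, Karpov and Zhang [1], who showed that exact solution of a planar linear program with $n$ constraints in $r$ rounds needs roughly $n^{1/r}$ bits.

Several of our tools are borrowed. The bounded penalty is that of Lewy and Stampacchia (see [13]), and its resolvent form corresponds to stopping at Poisson times [9]. The layer-by-layer estimate of an exponential moment follows Golowich, Rakhlin and Shamir [12]. The use of Fourier coefficients to build networks follows Barron [3], and the pointer chasing argument follows Nisan and Wigderson [15].

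In Section 2 we define the schemes under consideration, and in Section 3 we collect auxiliary results. Section 4 contains the condensation theorem and the upper bound. Section 5 contains the lower bounds.

## 2. Domain Decomposition Schemes

Let $S_1,\dots,S_m$ be index sets, possibly overlapping, whose union is $\{1,\dots,n\}$. The *interface* is

$$\Gamma=\{l:\ a_{jl}\ne0\text{ for some } i,\ j\in S_i,\ l\notin S_i\},\qquad k=|\Gamma|\ge1.$$

Put $A_i=A_{S_iS_i}$. Let $G_i\le0$ be the matrix obtained from $A_{S_i\Gamma}$ by setting the columns with index in $S_i$ to zero. Then $(Ax)_{S_i}=A_ix_{S_i}+G_ix_\Gamma$. For $g\in R^\Gamma$, let $x^i(g)$ be the solution $y$ of the local problem

$$y\ge\phi_{S_i},\quad A_iy+G_ig-F_{S_i}\ge0,\quad (y-\phi_{S_i})^T(A_iy+G_ig-F_{S_i})=0. \tag{2.1}$$

Assign to each $l\in\Gamma$ an owner $i(l)$ with $l\in S_{i(l)}$, and define the *interface map* by

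$$\Phi(g)_l=x^{i(l)}(g)_l,\qquad l\in\Gamma. \tag{2.2}$$

This map plays the role of the Schur complement. The iteration $g^{s+1}=\Phi(g^s)$ is the parallel Schwarz iteration in interface form. The additive scheme of [20] solves the same local problems and combines their corrections with weights $\theta_i$.

Fix $w>0$ with $Aw>0$, for example $w=A^{-1}e$, where $e$ is the vector of ones. Write $\|y\|_w=\max_j|y_j|/w_j$, also for subvectors. Since $A_iw_{S_i}+G_iw_\Gamma>0$, we have $-A_i^{-1}G_iw_\Gamma<w_{S_i}$. Hence there is a $\gamma<1$ such that

$$(-A_{i(l)}^{-1}G_{i(l)}w_\Gamma)_l\le\gamma w_l,\qquad l\in\Gamma. \tag{2.3}$$

Let $\bar x$ denote the solution of (1.1).

**Definition 1** *Let $r,b\ge1$ be integers. In an $(r,b)$-scheme, processor $i$ knows the rows of $A$, $F$, $\phi$ indexed by $S_i$. All processors know the index sets, the owners, $w_\Gamma$, $\gamma$, and a vector $g^0$ with $\|g^0-\bar x_\Gamma\|_w\le1$. In each of $r$ rounds, every processor broadcasts $b$ bits, which may depend in any way on its own data and on the earlier rounds. Finally, processor $i$ outputs a vector $y^i$. The error of the scheme is $\max_i\|y^i-\bar x_{S_i}\|_w$. A randomized scheme may also use random bits.*

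**Remark 1** *Finite precision versions of Schwarz iterations, of their Krylov or extrapolated accelerations, and of Newton and active set methods are all of this form. A global inner product counts as a round.*

**Remark 2** *For (1.2), the map $\Phi$ is affine. Rounding its $k(k+1)$ coefficients gives a one-round scheme with error $\varepsilon$ and $b=O(k^2\log(2k/((1-\gamma)\varepsilon)))$.*

The components of $\Phi$, suitably normalized, belong to the following class.

**Definition 2** *$\mathcal V_k$ is the set of all functions on $[0,1]^k$ of the form $v(t)=x_j(t)-x_j(0)$. Here $x(t)$ solves (1.1) with $F$ replaced by $F+Bt$, the M-matrix $A$ has any order, $F$, $\phi$ and $j$ are arbitrary, and $B\ge0$ satisfies $Be\le Ae$.*

We write $y^+$ for the componentwise positive part and $\mathbb E$ for expectation. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

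## 3. Preliminaries

We use the following standard facts [7]. Principal submatrices of an M-matrix are M-matrices, and so are sums of an M-matrix and a nonnegative diagonal matrix. Problem (1.1) has a unique solution, which is the least element of $\{y: y\ge\phi,\ Ay\ge F\}$.

**Lemma 3.1** *If $x$ and $x'$ solve (1.1) with right-hand sides $F$ and $F'$, then $x-x'\le A^{-1}(F-F')^+$.*

**Proof** The vector $y=x'+A^{-1}(F-F')^+$ satisfies $y\ge\phi$ and $Ay\ge F$. Hence $x\le y$. $\square$

In particular, every $v\in\mathcal V_k$ satisfies

$$0\le v\le1,\qquad |v(t)-v(t')|\le\|t-t'\|_\infty, \tag{3.1}$$

because $A^{-1}B\ge0$ and $A^{-1}Be\le e$. The next lemma is the interface form of the estimate in [20].

**Lemma 3.2** *We have $\Phi(\bar x_\Gamma)=\bar x_\Gamma$ and, for all $g,g'$,*

$$\|\Phi(g)-\Phi(g')\|_w\le\gamma\|g-g'\|_w,\qquad \|x^i(g)-\bar x_{S_i}\|_w\le\|g-\bar x_\Gamma\|_w.$$

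**Proof** The vector $\bar x_{S_i}$ solves (2.1) with $g=\bar x_\Gamma$. Lemma 3.1 gives $|x^i(g)-x^i(g')|\le-A_i^{-1}G_i|g-g'|$. Now use (2.3) and $-A_i^{-1}G_iw_\Gamma\le w_{S_i}$. $\square$

The following is a special case of the contraction principle [14, Section 4.2]. We include its proof.

**Lemma 3.3** *Let $U\subset[0,1]^N$ be nonempty, let $\lambda,\mu>0$, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. Then*

$$\mathbb E\exp\Big(\lambda\sup_{u\in U}\sum_\nu\sigma_\nu(u_\nu-\mu)^+\Big)\le\mathbb E\exp\Big(\lambda\sup_{u\in U}\sum_\nu\sigma_\nu u_\nu\Big).$$

**Proof** We remove the truncation from one coordinate $\nu$ at a time. Fix the other signs, and let $a(u)$ be the contribution of the other coordinates. Put

$$X_\pm=\sup_u\,(a(u)\pm u_\nu),\qquad Y_\pm=\sup_u\,(a(u)\pm(u_\nu-\mu)^+).$$

Since $0\le(u_\nu-\mu)^+\le u_\nu$, we have $Y_-\le Y_+\le X_+$. Since $(u_\nu-\mu)^+-(u'_\nu-\mu)^+\le|u_\nu-u'_\nu|$, we have $Y_++Y_-\le X_++X_-$. Thus $\delta=X_+-Y_+\ge0$ and $X_-\ge Y_--\delta$. Convexity and monotonicity of the exponential give

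$$\exp(\lambda Y_+)+\exp(\lambda Y_-)\le\exp(\lambda X_+)+\exp(\lambda X_-),$$

which is the required step. $\square$

A class of functions *$\tau$-shatters* a set $Y$ if there is an $h:Y\to R$ with the following property: for each $Y'\subset Y$, some function of the class is at most $h$ on $Y'$ and at least $h+\tau$ on $Y\setminus Y'$. We cite a theorem of Rudelson and Vershynin, in slightly weakened form.

**Lemma 3.4** *([18, Theorem 4.4]) There are absolute constants $c_0,C_0>0$ such that the following holds. Let $\mathcal W$ be a class of functions from a finite set $X$ to $[-1,1]$, and let $0<\delta<1/2$ and $0<a<1$. Suppose that $\mathcal W$ does not $c_0a\delta$-shatter any set of more than $d\ge1$ points. Then every subset of $\mathcal W$ whose members have mutual max-norm distances greater than $\delta$ has at most*

$$\exp\big(C_0\,d\log^{1+a}(2|X|/\delta)\big)$$

*elements.*

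## 4. Condensation and Upper Bound

For $0<\mu<1$, define classes of functions from $[0,1]^k$ to $[0,1]$ by

$$\mathcal U_0=\{0\},\qquad \mathcal U_{s+1}=\operatorname{conv}\big(\{t_1,\dots,t_k\}\cup\{(u-\mu)^+:u\in\mathcal U_s\}\big), \tag{4.1}$$

where $t_1,\dots,t_k$ are the coordinate functions. Each $\mathcal U_s$ contains $0$. The first lemma shows that all of $\mathcal V_k$ is close to one of these classes.

**Lemma 4.1** *Let $J=\lceil\mu^{-2}\rceil$. For every $v\in\mathcal V_k$, there is a $u\in\mathcal U_J$ with $|v-u|\le\mu$ on $[0,1]^k$.*

**Proof** In the notation of Definition 2, put $y(t)=x(t)-x(0)$ and $f=Ax(0)-F\ge0$. Lemma 3.1 gives $0\le y\le e$. If $y_j>0$, then $x_j(t)>\phi_j$. Hence

$$Ay+f-Bt\ge0,\quad\text{with equality in every row where } y_j>0. \tag{4.2}$$

Let $D=\operatorname{diag}(f)/\mu$, and note that $D$ does not depend on $t$. Define $u^0=0$ and

$$(A+D)u^{s+1}=D(u^s-\mu e)^++Bt. \tag{4.3}$$

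The matrices $(A+D)^{-1}D$ and $(A+D)^{-1}B$ are nonnegative. Their combined row sums are at most one, because $De+Be\le(A+D)e$. By induction, each component of $u^s$, as a function of $t$, belongs to $\mathcal U_s$. It remains to show that $|u^J-y|\le\mu e$ for each fixed $t$.

By (4.2), $Ae\ge0$ and $\mu De=f$, we have

$$(A+D)(y+\mu e)\ge Dy+Bt.$$

If $u^s\le y+\mu e$, the right-hand side of (4.3) is at most $Dy+Bt$, and so $u^{s+1}\le y+\mu e$. Therefore $u^J\le y+\mu e$.

For the lower bound, let $I=\{j:y_j>0\}$. Outside $I$, we have $u^J_j\ge0=y_j$. On $I$, relation (4.2) gives

$$(A_{II}+D_{II})y_I=D_{II}(y_I-\mu e)+(Bt)_I.$$

Since $u^{s+1}\ge0$ and the off-diagonal entries of $A$ are nonpositive, (4.3) gives

$$(A_{II}+D_{II})u^{s+1}_I\ge D_{II}(u^s_I-\mu e)+(Bt)_I.$$

Put $K=(A_{II}+D_{II})^{-1}D_{II}\ge0$. Subtracting, we get $y_I-u_I^{s+1}\le K(y_I-u_I^s)$, and hence

$$y_I-u_I^J\le K^Je. \tag{4.4}$$

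We have $A_{II}e\ge(Ae)_I\ge(Be)_I\ge0$. Thus $Ke\le e$, and the vectors $K^se$ decrease with $s$. The matrix $X=A_{II}^{-1}D_{II}\ge0$ satisfies $X=K+KX$, so $X\ge K+\dots+K^J$. Moreover, by (4.2),

$$\mu Xe=A_{II}^{-1}f_I=A_{II}^{-1}(Bt)_I-y_I\le e.$$

It follows that $JK^Je\le Xe\le e/\mu$. By (4.4), $y_I-u^J_I\le e/(\mu J)\le\mu e$. $\square$

Because every layer in (4.1) has the same threshold, the number of layers enters the next estimate only through a logarithm.

**Lemma 4.2** *For any points $t^1,\dots,t^N\in[0,1]^k$ and independent uniform signs $\sigma_\nu$,*

$$\mathbb E\sup_{u\in\mathcal U_J}\sum_{\nu=1}^N\sigma_\nu u(t^\nu)\le\sqrt{2N\log(1+Jk)}.$$

**Proof** Let $Z_s$ be the supremum over $\mathcal U_s$. A linear functional has the same supremum over a set and over its convex hull. Thus

$$\exp(\lambda Z_{s+1})\le\sum_{i=1}^k\exp\Big(\lambda\sum_\nu\sigma_\nu t_i^\nu\Big)+\exp\Big(\lambda\sup_{u\in\mathcal U_s}\sum_\nu\sigma_\nu(u(t^\nu)-\mu)^+\Big).$$

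Lemma 3.3 and the inequality $\cosh\lambda\le\exp(\lambda^2/2)$ give

$$\mathbb E\exp(\lambda Z_{s+1})\le k\exp(\lambda^2N/2)+\mathbb E\exp(\lambda Z_s).$$

As $Z_0=0$, we obtain $\mathbb E\exp(\lambda Z_J)\le(1+Jk)\exp(\lambda^2N/2)$. By Jensen's inequality, $\mathbb EZ_J\le\lambda^{-1}\log(1+Jk)+\lambda N/2$. Minimizing over $\lambda>0$ completes the proof. $\square$

**Lemma 4.3** *If $0<\tau\le1$ and $\mathcal V_k$ $\tau$-shatters $N$ points, then $N\le C\tau^{-2}\log(2k/\tau)$.*

**Proof** For each choice of signs, some $v\in\mathcal V_k$ satisfies $\sigma_\nu(v(t^\nu)-h(t^\nu)-\tau/2)\ge\tau/2$ for all $\nu$. Summing and taking expectations gives

$$\mathbb E\sup_{v\in\mathcal V_k}\sum_\nu\sigma_\nu v(t^\nu)\ge N\tau/2.$$

Apply Lemmas 4.1 and 4.2 with $\mu=\tau/4$. We get $N\tau/4\le\sqrt{2N\log(1+k\lceil16/\tau^2\rceil)}$, and the claim follows. $\square$

We can now prove the condensation theorem. Up to logarithms, describing the whole response at a node costs only $\varepsilon^{-2}$ times as much as describing a single vector of interface data.

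**Theorem 4.1** *Let $0<\varepsilon\le1/2$ and $L=\log(2k/\varepsilon)$. Suppose that every point of $\mathcal G\subset[0,1]^k$ is within max-norm distance $\varepsilon/4$ of one of $2^\Lambda$ points of $[0,1]^k$. Then there is a finite set $\mathcal N\subset\mathcal V_k$ with*

$$\log_2|\mathcal N|\le C\varepsilon^{-2}L^3(\Lambda+L)$$

*such that every $v\in\mathcal V_k$ is within $\varepsilon$ of a member of $\mathcal N$, uniformly on $\mathcal G$. For $\mathcal G=[0,1]^k$, one can take*

$$\log_2|\mathcal N|\le Ck\varepsilon^{-2}L^4. \tag{4.5}$$

**Proof** A uniform grid shows that $\Lambda=CkL$ is always admissible. So we may assume $\Lambda\le CkL$, and (4.5) follows from the general bound.

Let $X$ be the set of the $2^\Lambda$ points. Let $\mathcal N\subset\mathcal V_k$ be a maximal family whose restrictions to $X$ have mutual distances greater than $\varepsilon/2$. Every $v\in\mathcal V_k$ is within $\varepsilon/2$ of a member of $\mathcal N$ on $X$. By (3.1), it is within $\varepsilon$ of that member on $\mathcal G$.

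Put $H=\log(4|X|/\varepsilon)$. Then $1\le H\le C(\Lambda+L)$ and $\log H\le CL$. Apply Lemma 3.4 with $\delta=\varepsilon/2$ and $a=1/(2+\log H)$, so that $H^a\le3$. The shattering scale is at least $c\varepsilon/L$. By Lemma 4.3, we may take $d=C\varepsilon^{-2}L^3$. Hence $\log|\mathcal N|\le CdH$. $\square$

Applying this theorem on shrinking boxes gives a scheme.

**Theorem 4.2** *For all $r,b\ge1$, there is a deterministic $(r,b)$-scheme whose error, for every problem as in Definition 1, is at most*

$$\left(\frac{Ck\log^2(2b)}{(1-\gamma)\sqrt b}\right)^r.$$

**Proof** Replacing $A$ by $A\operatorname{diag}(w)$ and rescaling the unknowns, we may assume $w=e$. On the interface this rescaling requires only $w_\Gamma$. Put

$$\varepsilon=C_1k\log^2(2b)/\sqrt b,\qquad q=8\varepsilon/(1-\gamma),$$

where $C_1$ is a large absolute constant. If $q\ge1$, the outputs $x^i(g^0)$ suffice by Lemma 3.2. So assume $q<1$.

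Suppose that after $s$ rounds all processors know a vector $g^s$ with $\|g^s-\bar x_\Gamma\|_\infty\le\rho=q^s$. Put $g^-=g^s-\rho e$. The box $\mathcal B=g^-+2\rho[0,1]^k$ contains $\bar x_\Gamma$. For $l\in\Gamma$, define

$$v_l(t)=\frac{\Phi(g^-+2\rho t)_l-\Phi(g^-)_l}{2\rho}.$$

Divide the local problem (2.1) by $2\rho$ and take $B=-G_{i(l)}$. Since $Ae>0$, we have $Be\le A_{i(l)}e$, and so $v_l\in\mathcal V_k$.

In round $s+1$, the owner of $l$ broadcasts two things. The first is the index of a member of the set $\mathcal N$ in (4.5) that is within $\varepsilon$ of $v_l$. The second is the number $\Phi(g^-)_l-g^-_l$, rounded with error at most $2\rho\varepsilon$. By Lemma 3.2 this number lies in $[-4\rho,4\rho]$, so $CL$ bits suffice for it. Since $L\le\log(2b)$, the total number of bits is at most $Ck^2\varepsilon^{-2}L^4\le Cb/C_1^2\le b$.

All processors now know the same continuous map $\tilde\Phi$, with $\|\tilde\Phi-\Phi\|_\infty\le4\rho\varepsilon$ on $\mathcal B$. The compact set

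$$\{g\in\mathcal B:\ \|\tilde\Phi(g)-g\|_\infty\le4\rho\varepsilon\}$$

contains $\bar x_\Gamma$. Let $g^{s+1}$ be its lexicographically smallest element. Then $\|\Phi(g^{s+1})-g^{s+1}\|_\infty\le8\rho\varepsilon$, and Lemma 3.2 gives

$$\|g^{s+1}-\bar x_\Gamma\|_\infty\le\frac{8\rho\varepsilon}{1-\gamma}=q^{s+1}.$$

After $r$ rounds, processor $i$ outputs $x^i(g^r)$. Its error is at most $q^r$ by Lemma 3.2. $\square$

## 5. Lower Bounds

Both lower bounds use LCPs with triangular matrices as building blocks. A *network* with input vector $t$ has nodes $j=1,\dots,n$, whose values satisfy

$$y=(Py+Bt-\xi)^+. \tag{5.1}$$

Here $P\ge0$ is strictly lower triangular, $B\ge0$, and $Pe+Be\le e/2$. We call the entries of $P$ and $B$ *weights*, and those of $\xi$ *thresholds*. Equation (5.1) is the LCP with matrix $I-P$, right-hand side $Bt-\xi$ and $\phi=0$.

Let $\ell\ge3$ and $N=2^\ell$. For $z\in\{0,1\}^\ell$ and $a>0$, we call $(az,a(e-z))\in R^{2\ell}$ the *code of $z$ at level $a$*. For $S\subset\{1,\dots,\ell\}$, let $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. A *table* is a function $h:\{0,1\}^\ell\to\{0,1\}$. Write

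$$2h-1=\sum_S\hat h_S\chi_S.$$

We call $h$ *flat* if $|\hat h_S|\le\beta=2\sqrt{\ell/N}$ for all $S$. If $h$ is flat, then so is $1-h$. For a uniformly random table, each $\hat h_S$ is an average of $N$ independent signs. Hoeffding's inequality therefore gives

$$\Pr(h\text{ is not flat})\le2N\exp(-2\ell)\le2/N. \tag{5.2}$$

Finally, put $d=\lceil\log_2\ell\rceil$ and $\eta_\ell=(64\cdot16^d\sqrt{\ell N})^{-1}$. Then

$$2^{-10}\ell^{-9/2}N^{-1/2}\le\eta_\ell\le N^{-1/2},\qquad \eta_\ell/32\le\eta_{\ell+1}\le\eta_\ell. \tag{5.3}$$

The next lemma stores $N$ bits in a network while attenuating the signal only by about $N^{-1/2}$.

**Lemma 5.1** *There is a network with $2\ell$ inputs and at most $C\ell N$ nodes, whose weights depend only on $\ell$, with the following property. For every flat table $h$ and every $a>0$, there are nonnegative thresholds such that the last node has value $\eta_\ell\,a\,h(z)$ whenever the input is the code of $z$ at level $a$.*

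**Proof** Let $\pi_S^\pm=(1\pm\chi_S)/2\in\{0,1\}$. We first show, by induction on $s$, that nodes with values $\frac14 16^{-s}a\,\pi_S^\pm$ can be built whenever $|S|\le2^s$.

For $s=0$, the functions $\pi_S^\pm$ are $z_i$, $1-z_i$, $z_1+(1-z_1)$ or $0$. They are obtained with weights $1/4$ and threshold zero. For the induction step, split $S$ into disjoint parts $S'$ and $S''$ of size at most $2^{s-1}$. Then

$$\pi_S^\pm=\pi_{S'}^+\pi_{S''}^\pm+\pi_{S'}^-\pi_{S''}^\mp.$$

For $\pi,\pi'\in\{0,1\}$ and $\alpha>0$, we have $(\frac14\alpha\pi+\frac14\alpha\pi'-\frac14\alpha)^+=\frac14\alpha\pi\pi'$. Adding two such nodes with weights $1/4$ completes the step. Thus $C\ell N$ nodes provide $a'\pi_S^\pm$ for all $S$, where $a'=\frac1416^{-d}a$.

Let $\beta_S^\pm=(\pm\hat h_S)^+\le\beta$. Feed the node $a'\pi_S^\pm$ into a new node with weight $1/2$ and threshold $\frac12a'(1-\beta_S^\pm/\beta)$. The new node has value $\frac12a'\beta_S^\pm\pi_S^\pm/\beta$. Feed these $2N$ nodes into the last node with weights $1/(4N)$. Their weighted sum is

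$$\frac{a'}{8N\beta}\sum_{S,\pm}\beta_S^\pm\pi_S^\pm=\eta_\ell a\Big(h(z)+\frac12\Big(\sum_S|\hat h_S|-1\Big)\Big).$$

Choose $\frac12\eta_\ell a(\sum_S|\hat h_S|-1)$ as the last threshold. It is nonnegative because $|2h-1|=1$. $\square$

This already shows that (4.5) is sharp, up to logarithms, in both $k$ and $\varepsilon$.

**Theorem 5.1** *There is an $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $k\ge4\log_2(1/\varepsilon)$. If every $v\in\mathcal V_k$ is within $\varepsilon$ of a member of a set $\mathcal N$, uniformly on $[0,1]^k$, then*

$$\log_2|\mathcal N|\ge ck\varepsilon^{-2}\log^{-10}(1/\varepsilon).$$

**Proof** Let $\ell\ge3$ be the largest integer with $\eta_\ell>16\varepsilon$. By (5.3), we have $\ell\le2\log_2(1/\varepsilon)$ and $N\ge c\varepsilon^{-2}\ell^{-9}$. Put $q=\lfloor k/(2\ell)\rfloor\ge k/(4\ell)$.

Given flat tables $h_1,\dots,h_q$, apply Lemma 5.1 with $a=1$ to $q$ disjoint groups of inputs, and add the results with weights $1/(2q)$. All thresholds are nonnegative, so a group with zero input contributes zero. In particular, the resulting function belongs to $\mathcal V_k$.

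Suppose that two tuples of tables differ in at least $q/2$ positions. In at least $q/4$ of these positions, we can choose an argument $z$ at which the tables differ, with the same sign of the difference. Use the codes of these arguments as inputs, and use zero in the other groups. The two functions then differ by at least $\eta_\ell/8>2\varepsilon$.

By (5.2), the number $Q$ of flat tables is at least $2^{N-1}$. At most $2^qQ^{q/2}$ tuples differ from a given tuple in fewer than $q/2$ positions. A greedy choice therefore gives at least $Q^{q/2}2^{-q}\ge2^{qN/4}$ functions with mutual distances greater than $2\varepsilon$. Hence $\log_2|\mathcal N|\ge qN/4$. $\square$

For several rounds, we chain such tables together. Let $z_0\in\{0,1\}^\ell$ and $f_1,\dots,f_r:\{0,1\}^\ell\to\{0,1\}^\ell$ be independent and uniformly distributed, and put $z_s=f_s(z_{s-1})$. Processor 1 holds $z_0$ and the $f_s$ with $s$ even. Processor 2 holds the $f_s$ with $s$ odd. The next lemma adapts the argument of [15] to simultaneous messages.

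**Lemma 5.2** *Let $N\ge100r^3(b+\ell)$. After $r$ deterministic rounds with messages of $b$ bits, the processor that does not hold $f_r$ can name $z_r$ with probability at most $1/N+1/10$.*

**Proof** Let $\Pi_s$ consist of the messages of the first $s$ rounds together with $z_0,\dots,z_{s-1}$. Fixing the value of $\Pi_s$ imposes separate conditions on the data of the two processors. Hence their data are conditionally independent given $\Pi_s$.

Let $\delta_s$ be the expected total variation distance between the law of $z_s$ given $\Pi_s$ and the uniform law. Then $\delta_0=0$.

Fix $s<r$, and let $\omega$ be the message sent in round $s+1$ by the holder of $f_{s+1}$. For $z\in\{0,1\}^\ell$, let $\Delta(z)$ be the total variation distance from uniform of the law of $f_{s+1}(z)$ given $(\Pi_s,\omega)$. The pair $(\Pi_s,\omega)$ takes at most $2^{r(2b+\ell)}$ values. The $N$ values of $f_{s+1}$ are independent, so their mutual informations with this pair add up to at most $r(2b+\ell)$. By the inequalities of Pinsker and Cauchy–Schwarz,

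$$\frac1N\sum_z\mathbb E\Delta(z)\le\sqrt{\frac{r(2b+\ell)}{2N}}\le\frac1{10r}.$$

Given $\Pi_s$, both $z_s$ and the other message of round $s+1$ are functions of the other processor's data. They are therefore conditionally independent of $(f_{s+1},\omega)$. It follows that $\delta_{s+1}=\mathbb E\Delta(z_s)$, and that conditioning on $\omega$ as well as on $\Pi_s$ does not change the law of $z_s$. Since $0\le\Delta\le1$, we get $\delta_{s+1}\le\delta_s+1/(10r)$.

Thus $\delta_r\le1/10$. Given $\Pi_r$, the answer of the processor that does not hold $f_r$ is independent of $z_r$. The claim follows. $\square$

**Theorem 5.2** *For all $r,b\ge1$, there are a symmetric, strictly diagonally dominant M-matrix $A$ and a partition of its indices into two sets, with*

$$n\le Cr^4b\log^3(2rb),\qquad k\le Cr\log(2rb),$$

*such that (2.3) holds with $w=e$ and $\gamma=3/4$, and the following is true. Let $\phi=0$ and $g^0=0$. For every $(r,b)$-scheme, even a randomized one in which both processors know $A$, there is an $F$ with $\|\bar x\|_\infty\le1$ for which the error is at least*

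$$\left(\frac{c}{r^{3/2}\log^5(2rb)\sqrt b}\right)^r \tag{5.4}$$

*with probability at least $1/2$.*

**Proof** Let $\ell$ be the smallest positive integer with $N=2^\ell\ge100r^3(b+\ell)$, and put $\eta=\eta_\ell$. Then

$$\ell\le C\log(2rb),\qquad N\le400r^3b\ell. \tag{5.5}$$

*The network.* Take the random data of Lemma 5.2. Each $f_s$ consists of $\ell$ tables. If a table is not flat, its holder replaces it by a fixed flat one in the construction below. By (5.2), the probability that any replacement occurs is at most $2r\ell/N\le1/50$.

We build a network without inputs, in blocks $0,\dots,r+1$.

- Block $0$ has $2\ell$ exit nodes with zero weights. Their thresholds are chosen so that their values form the code of $z_0$ at level $1/2$.
- Each block $s\ge1$ has $2\ell$ entry nodes, whose values are half those of the exit nodes of block $s-1$.
- For $1\le s\le r$, the entry nodes feed $2\ell$ copies of the network of Lemma 5.1, one for each table of $f_s$ and one for its complement. The last nodes of these copies are the exit nodes of block $s$.

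Suppose that no replacement occurs. By induction, the exit nodes of block $s$ carry the code of $z_s$ at level $\frac12(\eta/2)^s$. The entry nodes of block $r+1$ then carry the code of $z_r$ at level

$$\alpha=\tfrac14(\eta/2)^r.$$

In all cases, the node values satisfy $y=(Py-\xi)^+$ and $0\le y\le e/2$, and $P$ does not depend on the data.

Let $S_1$ be the union of the even blocks and $S_2$ the union of the odd blocks. Each processor can compute the thresholds on its own set. The block $r+1$ belongs to the processor that does not hold $f_r$.

*A symmetric matrix.* Put $\kappa=\alpha/16$ and $D=\operatorname{diag}(\kappa,\kappa^2,\dots,\kappa^n)$, and define

$$A=D-DP-P^TD,\qquad F=-D\xi.$$

Then $D^{-1}A=I-P-Q$ with $Q=D^{-1}P^TD$. The entries of $Q$ are $q_{lj}=\kappa^{j-l}p_{jl}$ for $j>l$, and zero otherwise. Hence the row sums of $Q$ are at most $\kappa$, and those of $P+Q$ are at most $3/4$. So $A$ is a symmetric, strictly diagonally dominant M-matrix.

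The vector $-A_i^{-1}G_ie$ is at most $e$. Extended by ones outside $S_i$, it is reproduced on $S_i$ by multiplication with $P+Q$. It is therefore at most $\frac34e$, which proves (2.3).

Only entry and exit nodes can lie in $\Gamma$, so $k\le4\ell(r+1)$. Also $n\le Cr\ell^2N$. The stated bounds on $k$ and $n$ follow from (5.5).

The solution of (1.1) satisfies $\bar x=((P+Q)\bar x-\xi)^+$. Consequently

$$\|\bar x-y\|_\infty\le\tfrac34\|\bar x-y\|_\infty+\kappa\|y\|_\infty,$$

which gives $\|\bar x-y\|_\infty\le2\kappa=\alpha/8$. In particular, $\|\bar x\|_\infty\le1$.

*The error.* Fix the random bits of the scheme. Suppose that no replacement occurs and the error is less than $\alpha/4$. Then the processor owning block $r+1$ recovers $z_r$ by comparing its outputs on that block with $\alpha/2$. By Lemma 5.2, the probability over the data that the error is less than $\alpha/4$ is therefore at most

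$$1/N+1/10+1/50<1/2.$$

Averaging over the random bits, we find an $F$ for which the error is at least $\alpha/4$ with probability at least $1/2$. Finally, $\alpha/4\ge(\eta/32)^r$, and (5.3) and (5.5) give (5.4). $\square$

**Remark 3** *These problems are easy for the additive scheme of [20]. With $\theta_1=\theta_2=1/2$, its error matrix satisfies $T_\theta e\le\frac78e$, so it contracts by $7/8$ in the maximum norm. The problem in Theorem 5.2 depends on $r$ and $b$, so there is no conflict with finite termination or local superlinear convergence on a fixed problem.*

Let $E(r,b,k)$ be the smallest worst-case error of deterministic $(r,b)$-schemes, over all problems with at most $k$ interface nodes and $\gamma=3/4$.

**Corollary 5.1** *(a) Fix $r$ and let $b\to\infty$. If $Cr\log(2rb)\le k\le b^{o(1)}$, with $C$ as in Theorem 5.2, then*

$$E(r,b,k)=b^{-r/2+o(1)}.$$

*(b) Fix $a>2$ and let $b=\lceil k^a\rceil$. For large $k$ and $2^{-k}\le\varepsilon\le1/k$, the least $r$ with $E(r,b,k)\le\varepsilon$ is of exact order $\log(1/\varepsilon)/\log k$, with constants depending only on $a$.*

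**Proof** Part (a) follows directly from Theorems 4.2 and 5.2.

For (b), Theorem 4.2 gives $E(r,b,k)\le k^{-(a-2)r/4}$ for large $k$, which proves the upper bound. There are constants $c_a,C_a>0$ such that Theorem 5.2 applies for all $r\le c_ak/\log k$ and gives $E(r,b,k)\ge k^{-C_ar}$. So $E(r,b,k)\le\varepsilon$ implies either $r\ge\log(1/\varepsilon)/(C_a\log k)$ or $r>c_ak/\log k$. Since $k\ge\log_2(1/\varepsilon)$, both cases give the lower bound. $\square$

In the setting of (b), the Schwarz iteration $g^{s+1}=\Phi(g^s)$, with $O(k)$ bits per interface value, needs $O(\log(1/\varepsilon))$ rounds. It is thus optimal up to a factor of order $\log k$. For the linear equation, Remark 2 shows that a single round with $O(k^3)$ bits suffices.

## 6. Conclusion

We have determined how far static condensation extends from linear equations to LCPs with an M-matrix. The interior of a subdomain can be replaced by a message whose length does not depend on its size, but the cost per component is about $k\varepsilon^{-2}$ bits, against about $k\log(1/\varepsilon)$ in the linear case. For interfaces large enough for Theorem 5.2, the best error reduction per round is $b^{-1/2}$, up to factors polynomial in $k$. So the geometric convergence established in [20] carries over from (1.2) to (1.1), whereas solution by one short exchange does not.

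The results have three limitations. The set $\mathcal N$ in Theorem 4.1 comes from a counting argument, and we do not know whether encoding and decoding can be done in polynomial time. The upper and lower bounds agree in the exponent of $b$, but not in the polynomial factors in $k$ and $r$. Finally, the matrices in Theorem 5.2 have entries of widely varying size, and we make no claim about the optimal rate for a particular discretized differential operator.
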